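# A Short Proof of the Kim–Richards Deconvolution Rates for Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Richards gave rates of convergence for a spectral cut-off estimator of a Sobolev density on the positive definite matrices, observed after convolution with a known, orthogonally invariant error. We give a short proof of these rates under their decay assumptions on the transform of the error. The only harmonic analysis it takes for granted is the Plancherel identity. It needs no estimate of the Harish-Chandra $c$-function, no spherical functions and no moment condition. The model is $Y=X^{1/2}\varepsilon X^{1/2}$, the one described by their convolution formula.

## 1 Introduction

Noisy samples of positive definite matrices occur in diffusion tensor imaging and in models of stochastic volatility [9, 6]. To recover the density of the uncorrupted matrix, Kim and Richards [9] divide the empirical Helgason-Fourier transform by the transform of the error, discard the high frequencies, and invert. Their main theorem gives the rate $n^{-2\sigma/(2\sigma+2\beta+d)}$ for the mean integrated squared error. Here $\sigma$ is the Sobolev smoothness of the density, $\beta$ measures the polynomial decay of the error transform, and $d$ is the dimension. They also give logarithmic rates for exponentially decaying transforms and for Wishart errors.

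The argument for such bounds is written out by Haff, Kim, Koo and Richards [6, Section 6], and for kernel estimators on non-compact symmetric spaces by Asta [1]. The hyperbolic plane is treated in [8]. The bias is easy, and the work lies in the variance. In [6, 1] one computes the variance of the empirical transform and controls an integral, over the orthogonal group, of moments of the data. One then bounds the growth of the Plancherel density by a theorem on the $c$-function [7, p. 450], which rests on the Gindikin–Karpelevich formula and gamma function asymptotics.

We replace these steps by one observation: the power function is nearly constant on a short matrix interval $y<w<(1+\delta)y$, because determinants are monotone. Applying the Plancherel identity to a bump function on this interval bounds the contribution of each observation, wherever it lies (Lemma 1). The Plancherel density is never evaluated, and the exponent $d$ comes from the volume of the interval. We obtain all three theorems of [9] for the same estimator, for every $\sigma>0$ rather than $\sigma>d/2$, and without the moment condition of [9].

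The device of applying Plancherel's identity to a short interval is that of Gallagher's lemma [5]. Test functions whose transforms are bounded below are also familiar in spectral counting [3]. Inequalities of the type of Lemma 1 are known by other methods: see [11] for symmetric spaces, and [4, 2] for doubling spaces with Gaussian heat kernel bounds. The removal of the moment condition was asserted in [6]. Our contribution is the elementary proof of Lemma 1 and its use in place of the variance analysis. The bias bound and the balancing of the two terms are the usual ones.

One correction to the statement is needed. In [9] the observation is written $\varepsilon^{1/2}X\varepsilon^{1/2}$, but the convolution formula (2.10) and the identity (3.2) of that paper describe $X^{1/2}\varepsilon X^{1/2}$. We use the latter order, as does [6]. The two orders give the same law when $X$ is orthogonally invariant. At the end of Section 4 we show that, for general $X$ and matrices of size at least two, the main theorem is false with the former order.

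## 2 Preliminaries

$\mathcal P_m$: The cone of $m\times m$ positive definite symmetric matrices, of dimension $d=m(m+1)/2$.

$K$: The orthogonal group, with Haar probability measure $\mathrm dk$.

$y<w$: The symmetric matrix $w-y$ is positive definite.

$w_j$: The upper left $j\times j$ block of $w$, with determinant $|w_j|$.

$\mathrm d_*w$: The measure $|w|^{-(m+1)/2}\prod_{i\le j}\mathrm dw_{ij}$, which is invariant under $w\mapsto g'wg$ for nonsingular $g$. Densities, and the norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ of $L^2(\mathcal P_m)$, refer to this measure.

### The Model

Throughout, $X$ and $\varepsilon$ are independent random elements of $\mathcal P_m$, and $X$ has density $f_X$. The law of $\varepsilon$ is known and is *$K$-invariant*, meaning that $k'\varepsilon k$ has the law of $\varepsilon$ for every $k\in K$. The data $Y_1,\dots,Y_n$ are independent copies of
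$$Y=X^{1/2}\varepsilon X^{1/2}.\tag{2.1}$$
We do not require $\varepsilon$ to have a density. If it has one, $f_\varepsilon$, then $Y$ has density $\int f_X(z)f_\varepsilon(z^{-1/2}wz^{-1/2})\,\mathrm d_*z$, which is the convolution $f_X*f_\varepsilon$ of [9].

### The Helgason-Fourier Transform

For $s\in\mathbb C^m$, the *power function* is $p_s(w)=\prod_{j=1}^m|w_j|^{s_j}$. If $u$ is nonsingular and upper triangular then $(u'wu)_j=u_j'w_ju_j$, so
$$p_s(u'wu)=p_s(u'u)\,p_s(w).\tag{2.2}$$

Put $\rho=(\frac12,\dots,\frac12,\frac{1-m}4)$ and $\mathbb C^m(\rho)=\{s:\operatorname{Re}s=-\rho\}$. On this set we use the real coordinates $t_1,\dots,t_m$ given by
$$s_j+\dots+s_m=-\tfrac14(m-2j+1)+it_j.\tag{2.3}$$
In these coordinates the eigenvalue of the Laplacian $\Delta$ on $p_s$ is
$$\lambda_s=t_1^2+\dots+t_m^2+\tfrac1{48}m(m^2-1).\tag{2.4}$$
Write
$$\Omega=\mathbb C^m(\rho)\times K,\qquad \Omega_T=\{(s,k)\in\Omega:\lambda_s<T\},\qquad e_w(s,k)=\overline{p_s(k'wk)}.$$
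The *Helgason-Fourier transform* of $f$ is the function on $\Omega$ given by
$$\mathcal Hf=\int_{\mathcal P_m}f(w)\,e_w\,\mathrm d_*w.\tag{2.5}$$

### The Plancherel Formula and Sobolev Classes

$\mathrm d_*s$: The Plancherel measure on $\mathbb C^m(\rho)$, a positive $\sigma$-finite measure. Its density is displayed in [6, Section 3.3], and we shall not need it.

$\mathrm d\mu$: The product measure $\mathrm d_*s\,\mathrm dk$ on $\Omega$.

**Theorem.** (Helgason; see [13, pp. 87–88]) For every $f\in C_c^\infty(\mathcal P_m)$,
$$\int_\Omega|\mathcal Hf|^2\,\mathrm d\mu=\|f\|^2.\tag{2.6}$$

In [9, 13] the variable $k$ ranges over $K/M$, where $M$ is the group of diagonal sign matrices. This gives the same integrals, since $e_w(s,k)$ depends only on the coset $kM$.

By (2.6), $\mathcal H$ extends to an isometry of $L^2(\mathcal P_m)$ into $L^2(\mu)$. For $\sigma,Q>0$, let $H_\sigma(\mathcal P_m,Q)$ be the set of $f\in L^2(\mathcal P_m)$ with
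$$\|\Delta^{\sigma/2}f\|^2=\int_\Omega\lambda_s^\sigma\,|\mathcal Hf|^2\,\mathrm d\mu<Q.\tag{2.7}$$
This is the Sobolev class of [9], without the requirement that $f$ be infinitely differentiable.

## 3 Deconvolution on $\mathcal P_m$

### A Uniform Bound for the Power Function

**Lemma 1.** There is a constant $C_m$, depending only on $m$, such that for all $y\in\mathcal P_m$ and $T\ge1$,
$$\int_{\Omega_T}|e_y|^2\,\mathrm d\mu\le C_mT^{d/2}.$$

*Proof.* Put $\delta=1/(9m^3\sqrt T)$ and $B=\{w:y<w<(1+\delta)y\}$.

Let $w\in B$ and $(s,k)\in\Omega_T$. The inequalities defining $B$ are preserved by conjugating with $k$ and by passing to upper left blocks. By monotonicity of the determinant,
$$0\le\log\frac{|(k'wk)_j|}{|(k'yk)_j|}\le j\log(1+\delta)\le m\delta .$$
By (2.3) and (2.4), $|s_j|\le m+2\sqrt T\le3m\sqrt T$. Hence $e_w=\exp(z)\,e_y$ with $|z|\le3m^3\delta\sqrt T=\frac13$, and so
$$|e_w-e_y|\le\tfrac12|e_y|\quad\text{on }\Omega_T.\tag{3.1}$$

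The substitution $w=y^{1/2}(\mathbf I_m+\delta v)y^{1/2}$ shows that $B$ has $\mathrm d_*w$-measure
$$V=\delta^d\int_{0<v<\mathbf I_m}|\mathbf I_m+\delta v|^{-(m+1)/2}\,\mathrm dv\ \ge\ b_m(\delta/2)^d,$$
where $b_m>0$ is the Lebesgue measure of $\{0<v<\mathbf I_m\}$.

Choose $\phi\in C_c^\infty(B)$ with $0\le\phi\le1$ and $a=\int\phi\,\mathrm d_*w\ge V/2$. Integrating (3.1) against $\phi$ gives $|\mathcal H\phi|\ge\frac12a|e_y|$ on $\Omega_T$. By (2.6),
$$\int_{\Omega_T}|e_y|^2\,\mathrm d\mu\le\frac{4\|\phi\|^2}{a^2}\le\frac4a\le\frac8V\le\frac{8(18m^3)^d}{b_m}\,T^{d/2}.\qquad\square$$

The lemma also settles the questions of convergence. First, for any random matrix $Z\in\mathcal P_m$, Tonelli's theorem gives
$$\int_{\Omega_T}\mathbb E|e_Z|^2\,\mathrm d\mu\le C_mT^{d/2},\tag{3.2}$$
so $\mathbb Ee_Z$ exists almost everywhere on $\Omega$. Second, by Minkowski's inequality, (2.5) defines a bounded map from $L^1(\mathcal P_m)$ to each $L^2(\Omega_T)$. Since $C_c^\infty$ is dense in $L^1\cap L^2$, this map agrees there with the isometry $\mathcal H$. In particular, $\mathcal Hf_X=\mathbb Ee_X$ almost everywhere when $f_X\in L^2(\mathcal P_m)$.

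**Remark.** Here $|e_y|^2=p_{-2\rho}(k'yk)$, and the moment condition of [9] is $\mathbb Ep_{-2\rho}(Y)<\infty$. The argument for removing it in [6, Lemma 6.3] treats $p_{-2\rho}$ as bounded, which it is not when $m\ge2$. That route can be completed by the spherical function identity $\int_Kp_{-2\rho}(k'yk)\,\mathrm dk=1$ together with the $c$-function estimate. The proof above needs neither.

### The Convolution Property

The zonal spherical transform of the error is $\widehat{f_\varepsilon}(s)=\mathbb Ee_\varepsilon(s,k)$, which by $K$-invariance does not depend on $k$. It exists for every $s\in\mathbb C^m(\rho)$ by (3.2), because $\mathbb E|e_\varepsilon|^2$ is constant on $\Omega$.

We recall the short argument of [6, Proposition 3.1]. Factor $X^{1/2}k=qu$, with $q\in K$ and $u$ upper triangular with positive diagonal. Then $k'Xk=u'u$ and $k'Yk=u'(q'\varepsilon q)u$, so (2.2) gives $e_Y(s,k)=e_X(s,k)\,e_\varepsilon(s,q)$. Conditioning on $X$, which determines $q$, we obtain
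$$\mathbb Ee_Y=\widehat{f_\varepsilon}\cdot\mathcal Hf_X\quad\text{almost everywhere on }\Omega.\tag{3.3}$$
This is the identity (3.2) of [9]. It is the only consequence of (2.1) used in the risk bound.

### The Estimator and Its Risk

Let
$$A(T)=\sup\{|\widehat{f_\varepsilon}(s)|^{-2}:s\in\mathbb C^m(\rho),\ \lambda_s<T\},$$
with $A(T)=0$ if the set is empty. When $A(T)<\infty$, the estimator of [9, (3.7)] is
$$f_X^n(w)=\int_\Omega F_n\,\overline{e_w}\,\mathrm d\mu,\qquad F_n=\begin{cases}\dfrac1{n\widehat{f_\varepsilon}}\displaystyle\sum_{\ell=1}^ne_{Y_\ell}&\text{on }\Omega_T,\\[2mm]0&\text{elsewhere.}\end{cases}\tag{3.4}$$
By Lemma 1, $F_n\in L^2(\mu)$ and $\int|F_n\,e_w|\,\mathrm d\mu$ is bounded in $w$.

**Proposition.** Let $\sigma>0$, $T\ge1$ and $A(T)<\infty$. In the model (2.1), if $f_X\in H_\sigma(\mathcal P_m,Q)$ then, for every $n\ge1$,
$$\mathbb E\|f_X^n-f_X\|^2\le\frac{C_mA(T)\,T^{d/2}}n+QT^{-\sigma}.\tag{3.5}$$

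*Proof.* For $\phi\in C_c^\infty(\mathcal P_m)$, Fubini's theorem and the isometry of $\mathcal H$ give
$$\langle f_X^n-f_X,\phi\rangle=\int_\Omega(F_n-\mathcal Hf_X)\,\overline{\mathcal H\phi}\,\mathrm d\mu.$$
Applying the Cauchy–Schwarz inequality and taking the supremum over $\|\phi\|=1$, we get
$$\|f_X^n-f_X\|^2\le\int_\Omega|F_n-\mathcal Hf_X|^2\,\mathrm d\mu.$$
At almost every point of $\Omega_T$, (3.3) shows that $F_n$ is an average of $n$ independent, identically distributed variables with mean $\mathcal Hf_X$. Therefore
$$\mathbb E|F_n-\mathcal Hf_X|^2\le n^{-1}A(T)\,\mathbb E|e_Y|^2,$$
and (3.2) yields the first term of (3.5). Outside $\Omega_T$ we have $F_n=0$ and $1\le T^{-\sigma}\lambda_s^\sigma$, so (2.7) yields the second term. $\square$

## 4 Rates of Convergence

$a\ll b$: $a\le Cb$ for all sufficiently large $n$ (or $T$). The constant and the threshold may depend on $m$, $\sigma$, $Q$ and the assumptions on $\varepsilon$, but not on $f_X$.

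In Theorems 1–3 and their corollaries, the data follow (2.1), and $f_X\in H_\sigma(\mathcal P_m,Q)$ with $\sigma,Q>0$. The theorems are numbered as in [9].

**Theorem 1.** Let $A(T)\ll T^\beta$ for some $\beta\ge0$. With $T=n^{2/(2\sigma+2\beta+d)}$,
$$\mathbb E\|f_X^n-f_X\|^2\ll n^{-2\sigma/(2\sigma+2\beta+d)}.$$

*Proof.* For this choice, $T^{\beta+d/2}/n=T^{-\sigma}=n^{-2\sigma/(2\sigma+2\beta+d)}$. Apply (3.5). $\square$

If $\varepsilon=\mathbf I_m$ then $\widehat{f_\varepsilon}=1$, and we may take $\beta=0$.

**Corollary.** For observations without error and $T=n^{2/(2\sigma+d)}$, we have $\mathbb E\|f_X^n-f_X\|^2\ll n^{-2\sigma/(2\sigma+d)}$.

**Theorem 2.** Let $A(T)\ll\exp(T^\beta/\gamma)$ for some $\beta,\gamma>0$. With $T=(\frac12\gamma\log n)^{1/\beta}$,
$$\mathbb E\|f_X^n-f_X\|^2\ll(\log n)^{-\sigma/\beta}.$$

*Proof.* The first term of (3.5) is $\ll n^{-1/2}(\log n)^{d/(2\beta)}$, and the second is $\ll(\log n)^{-\sigma/\beta}$. $\square$

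A Gaussian (heat kernel) error has $\widehat{f_\varepsilon}(s)=\exp(-\lambda_s/\gamma)$ for some $\gamma>0$, so that $A(T)\le\exp(2T/\gamma)$.

**Corollary.** For this Gaussian error and $T=\frac14\gamma\log n$, we have $\mathbb E\|f_X^n-f_X\|^2\ll(\log n)^{-\sigma}$.

### Wishart Errors

**Lemma 2.** If $\varepsilon$ has the Wishart distribution $W_m(N,\mathbf I_m)$ with $N>m-1$, then $A(T)\ll\exp(4\sqrt{mT})$.

*Proof.* Write $\varepsilon=u'u$, with $u$ upper triangular with positive diagonal. This substitution has Jacobian $2^m\prod_ju_{jj}^{m-j+1}$. Inserting it in the Wishart density shows that the $u_{jj}^2$ are independent $\chi^2_{N-j+1}$ variables; this is Bartlett's decomposition [10, Theorem 3.2.14].

Now $p_s(\varepsilon)=\prod_j(u_{jj}^2)^{s_j+\dots+s_m}$, and $\mathbb E(\chi_\nu^2)^z=2^z\Gamma(\frac\nu2+z)/\Gamma(\frac\nu2)$ for $\operatorname{Re}z>-\nu/2$. By (2.3),
$$|\widehat{f_\varepsilon}(s)|=c\prod_{j=1}^m|\Gamma(\alpha+it_j)|,\qquad\alpha=\tfrac14(2N-m+1)>0,$$
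where $c>0$ depends only on $m$ and $N$. The function $\Gamma(\alpha+it)$ is continuous and has no zeros, and Stirling's formula gives $|\Gamma(\alpha+it)|^2\sim2\pi|t|^{2\alpha-1}\exp(-\pi|t|)$ as $|t|\to\infty$. Hence $|\Gamma(\alpha+it)|^{-2}\le C\exp(4|t|)$ for all real $t$. Finally, $\sum_j|t_j|\le\sqrt{mT}$ when $\lambda_s<T$. $\square$

The corresponding lemma in [9] has the exponent $\pi\sqrt T$. Taking $t_1=\dots=t_m$ shows that this is too small when $m\ge2$, but the constant in the exponent does not affect the rate.

**Theorem 3.** Let $\varepsilon$ have the distribution $W_m(N,\mathbf I_m)$ with $N>m-1$. With $T=(\log n)^2/(64m)$,
$$\mathbb E\|f_X^n-f_X\|^2\ll(\log n)^{-2\sigma}.$$

*Proof.* By Lemma 2, Theorem 2 applies with $\beta=\frac12$ and $\gamma=1/(4\sqrt m)$. $\square$

### The Order of the Factors

This subsection justifies the correction made in Section 1 and is not used in the proofs above. Let $\widetilde Y=\varepsilon^{1/2}X\varepsilon^{1/2}$. If $X$ is $K$-invariant, then $Y$ and $\widetilde Y$ are $K$-invariant and have the same eigenvalues. They therefore have the same law, and Theorems 1–3 hold for either.

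For general $X$, Theorem 1 fails for samples from $\widetilde Y$. Let $m\ge2$, and let $f_\varepsilon$ be the heat kernel averaged over a standard exponential time. Then $\widehat{f_\varepsilon}(s)=(1+\lambda_s)^{-1}$, so $A(T)\ll T^2$.

Let $X$ converge in law to $\operatorname{diag}(1,0,\dots,0)$ through densities in $C_c^\infty(\mathcal P_m)$. The $(2,2)$ entry of $Y$ tends in law to $0$. That of $\widetilde Y$ tends to the square of the $(1,2)$ entry of $\varepsilon^{1/2}$, which is almost surely nonzero. We may thus fix $f_X\in C_c^\infty(\mathcal P_m)$ for which $Y$ and $\widetilde Y$ have different laws. Their densities,
$$f_Y(w)=\mathbb Ef_X(w^{1/2}\varepsilon^{-1}w^{1/2}),\qquad f_{\widetilde Y}(w)=\mathbb Ef_X(\varepsilon^{-1/2}w\varepsilon^{-1/2}),$$
are bounded and hence square integrable.

For $\phi\in C_c^\infty(\mathcal P_m)$ we have $\mathcal H(\Delta\phi)=\lambda_s\mathcal H\phi$ [13, p. 88]. In particular, $f_X$ has every Sobolev smoothness. Compute (3.4) from a sample of $Z$, where $Z$ is $Y$ or $\widetilde Y$. As $T\to\infty$,
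$$\mathbb E\langle f_X^n,\phi\rangle=\int_{\Omega_T}(1+\lambda_s)\,\mathcal Hf_Z\,\overline{\mathcal H\phi}\,\mathrm d\mu\longrightarrow\langle f_Z,(1+\Delta)\phi\rangle.$$
If the risk tends to zero, it follows that $(1+\Delta)f_Z=f_X$ in the sense of distributions. This equation has at most one solution in $L^2$, since the Laplacian of a complete Riemannian manifold is nonnegative and essentially self-adjoint on $C_c^\infty$ [12]. By Theorem 1, $f_Y$ is a solution, so $f_{\widetilde Y}$ is not. For samples from $\widetilde Y$, therefore, no choice of $T(n)\to\infty$ makes the risk tend to zero.
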